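# Undersampled Sparse Recovery in Large but Structured Noise without Support Change

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider causal recovery of $s$-sparse vectors $S_t\in\mathbb R^n$ from $M_t=AS_t+L_t+W_t$. Here $A$ is a known $m\times n$ matrix, $L_t$ is arbitrarily large noise in an unknown $r$-dimensional subspace, and $W_t$ is small. Existing guarantees for this problem, and for robust PCA, need the support of $S_t$ to move so that every coordinate is usually inactive. We show that no movement is needed when $L_t$ is zero mean, sub-Gaussian and independent of the signal. For every support sequence, constant ones included, a polynomial-time algorithm that has seen $N$ frames attains mean squared error $O(rR^2/N+w^2+\min\{Rw,R^2w^2/\lambda\})$. In this bound $R$ and $w$ are the sizes of $S_t$ and $W_t$, and $\lambda$ is the smallest variance of $L_t$ in its subspace. We prove that every term is necessary. For $w=0$, our leading constant is also optimal as $s$ and $N$ grow. With a rough subspace estimate, $O(r+s\log(n/s))$ Gaussian measurements per frame suffice. If the noise is large, no subspace estimate or training data is needed, and we also obtain the minimax rate for a subspace that drifts at every time.**

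## I. Introduction

Lois, Vaswani and Qiu [1] asked how to recover a sequence of sparse vectors from undersampled measurements in large, low-dimensional noise. Absorbing their second measurement matrix into $L_t$, and allowing a small unstructured term, gives

$$M_t=AS_t+L_t+W_t .$$

Their motivating example is functional MRI, where $S_t$ is the active region of the brain and $L_t$ is the background. The active region hardly moves, so some rows of $S=[S_1\cdots S_N]$ are mostly or entirely nonzero.

Sparsity and low rank alone cannot resolve this case. Suppose the support is a fixed set $T$, and let $Z$ be any matrix whose nonzero rows lie in $T$. Then the pair $(S_t+ZL_t,\;L_t-AZL_t)$ is again sparse and low-dimensional, and it produces the same measurements. However, its signal is correlated with its noise. We show that independence of signal and noise can replace all assumptions on the supports, and we determine the resulting error.

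### A. Related Work and Contribution

Batch guarantees for separating a sparse matrix from a low-rank one assume a random support [2], [9], or a bound on the number of nonzeros in every row [3], [4], [5]. The guarantee for a compressed sparse part in [6] also has a row bound. Outlier pursuit [7], after transposition, allows fully corrupted rows, but it only locates them. Arbitrary supports are allowed in [8], with an error floor that grows with the size of the low-rank part.

The recursive guarantee in [1] assumes denseness of matrices built from the algorithm's own estimates. Later work removed this assumption for $A=I$ by requiring the support to move [10], [11], [12]. For example, [11, Theorem 2.2] needs the following:

- Each coordinate is active in at most a $c/f^2$ fraction of every mini-batch, where $f$ is the condition number of the noise covariance.
- The nonzero entries of $S_t$ dominate the noise left by the initial subspace estimate.

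The review [13] lists the undersampled problem among its open directions.

Our result has no condition on the support sequence, the smallest nonzero entry, the condition number, or any intermediate estimate. For $w\le R$, after order $(r+\log nN)\log N$ frames, the minimax squared error per frame has order

$$\mathcal R:=\frac{rR^2}{N}+w^2+\min\Big\{Rw,\ \frac{R^2w^2}{\lambda}\Big\}, \tag{1}$$

and this order is attained in polynomial time. To our knowledge, no earlier guarantee has vanishing error for arbitrary supports, even with $A=I$ and $w=0$. When no coordinate is frequently active, our error decays geometrically to order $w$.

These gains have costs. Unlike [11], we need the noise coefficients to be sub-Gaussian vectors that are independent of the signal values as well as the supports. The algorithm stores past frames and solves semidefinite programs. Our constants are large.

Several ingredients come from earlier work:

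- Projecting away the noise before sparse recovery is the ReProCS idea used in [1].
- Minimizing output energy under a distortion constraint is due to Capon [14].
- Thresholding both rows and columns appears in [5].
- Our rule for setting coordinates aside adapts the filter of robust statistics [15].
- Regression on signal-free channels is used in fMRI [16] and astronomy [17]. Those channels are given in advance, whereas here they must be found from compressed data.

### B. Notation

A prime denotes transposition and $\dagger$ the pseudo-inverse. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\sigma_r$ for the $r$-th largest singular value. A basis matrix has orthonormal columns.

For a matrix $X$, the columns in $T$ form $X_T$, the rows in $T$ form $X^T$, and row $i$ is $X^i$. Setting the rows in $T$ to zero gives $X^{-T}$. The same notation applies to vectors. The map $\mathrm{top}_p$ keeps $p$ entries of largest magnitude and zeroes the rest. We put $\Phi_D=I-A_DA_D^\dagger$, with $\Phi_\emptyset=I$.

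**Definition 1.1.** *The restricted isometry constant $\delta_k(A)$ is the least $\delta$ such that $\big|\|Ax\|^2-\|x\|^2\big|\le\delta\|x\|^2$ for every $k$-sparse $x$. Following [1], for a basis matrix $Q$ we put $\kappa_{k,A}(Q)=\max_{|T|\le k}\|A_T'Q\|$.*

## II. Problem Formulation and Model Assumptions

### A. Model on $S_t$, $L_t$ and $W_t$

1. Every $S_t$ is $s$-sparse. The sequence may be deterministic, or random with any dependence over time.
2. $L_t=Fg_t$ for a fixed unknown $m\times r$ matrix $F$ with $\sigma_r(F)^2\ge\lambda\ge0$. Let $Q$ be a basis matrix for its range. There is no upper bound on $\|F\|$.
3. Conditionally on the whole sequence $(S_t)$, the pairs $(g_t,W_t)$ are independent over $t$, $\mathbf E g_tg_t'=I$, and $\mathbf Ee^{u'g_t}\le e^{\psi^2\|u\|^2/2}$ for all $u$. In particular, $g_t$ has mean zero. The term $W_t$ may depend on $g_t$ and on the signal.
4. $\|S_t\|\le R$ and $\|W_t\|\le w$. More generally, it suffices that for every finite set $I$ of times,
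$$\mathbf E\exp\Big(\sum_{t\in I}\|S_t\|^2/R^2\Big)\le e^{|I|},\qquad \mathbf E\exp\Big(\sum_{t\in I}\|W_t\|^2/w^2\Big)\le e^{|I|}. \tag{2}$$

All our results use the form (2), where $w=0$ means $W_t=0$. By Jensen's inequality, (2) gives $\mathbf E\|S_t\|^2\le R^2$ and $\mathbf E\|W_t\|^2\le w^2$. The algorithm knows $A,s,r,R,w$ and $\psi$.

### B. Persistent Coordinates

Let $\eta\le1/10$ be the reciprocal of an integer. It will be fixed in the proof as a function of $\psi$ alone. Put

$$\zeta=\eta/4,\qquad p=2s/\eta^2,\qquad k=8s/\eta^8 .$$

Throughout, we assume $k\le n$ and $\delta_k(A)\le\eta^2$.

**Definition 2.1.** *A coordinate is* persistent *if it is nonzero in more than $\eta^3N/2$ of $S_1,\dots,S_N$. The set of persistent coordinates is $T_*$.*

Counting nonzeros gives $|T_*|\le2s/\eta^3$. The set $T_*$ is unknown to the algorithm.

### C. Convex Sets of Dense Subspaces

**Definition 2.2.** *Let $\mathcal C_{\rm all}$ be the set of matrices $0\preceq\Theta\preceq I$ with $x'A'\Theta Ax\le\eta^2\|x\|^2$ for all $k$-sparse $x$. A compact convex set $\mathcal C$ is* admissible *if $QQ'\in\mathcal C\subseteq\mathcal C_{\rm all}$.*

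The set $\mathcal C_{\rm all}$ is itself admissible whenever $\kappa_{k,A}(Q)\le\eta$. The following two sets have semidefinite descriptions of polynomial size:

$$\mathcal C(\hat Q)=\{0\preceq\Theta\preceq I:\ \Theta\preceq2\hat Q\hat Q'+2\zeta^2I\},$$

$$\mathcal C_{\rm inc}=\Big\{0\preceq\Theta\preceq I:\ (A'\Theta A)_{ii}\le\tfrac{\eta^2}2,\ \ |(A'\Theta A)_{ij}|\le\tfrac{\eta^2}{2k}\text{ for }i\ne j\Big\}.$$

**Lemma 2.3.** *If $\kappa_{k,A}(Q)\le\zeta$ and $\hat Q$ is a basis matrix with $\|\hat Q\hat Q'-QQ'\|\le\zeta$, then $\mathcal C(\hat Q)$ is admissible. If $QQ'\in\mathcal C_{\rm inc}$, then $\mathcal C_{\rm inc}$ is admissible.*

*Proof.* For every $y$, the norms $\|Q'y\|$ and $\|\hat Q'y\|$ differ by at most $\zeta\|y\|$. Hence $QQ'\in\mathcal C(\hat Q)$ and $\kappa_{k,A}(\hat Q)\le2.1\zeta$. For $\Theta\in\mathcal C(\hat Q)$ and a $k$-sparse unit vector $x$, it follows that
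$$x'A'\Theta Ax\le2(2.1\zeta)^2+2\zeta^2(1+\eta^2)\le\eta^2.$$
The second claim follows from Gershgorin's theorem. ∎

## III. The Algorithm

The algorithm maintains a small set $D$ of coordinates and a filter $H$. The filter removes $A_D$ exactly and $L_t$ approximately, which allows accurate recovery outside $D$. The coordinates in $D$ are then recovered by regression.

### A. Fitting a Filter

> **Algorithm 1:** $H\leftarrow\mathrm{Fit}(Y,D)$
>
> Minimize $\operatorname{tr}\big((\Phi_D-\Pi)YY'\big)$ over $(\Pi,\Theta)$ subject to
> $$\Theta\in\mathcal C,\qquad 0\preceq\Pi\preceq\Phi_D,\qquad \Pi\preceq2\Phi_D\Theta\Phi_D .$$
> Return $H=(\Phi_D-\Pi)^{1/2}$.

The objective equals $\|HY\|_F^2$. We call $H$ *feasible* if it comes from a feasible pair $(\Pi,\Theta)$.

Given $(D,H)$, let $\mathrm{CS}(M_t)$ be the $s$-sparse output of $6(s+1)$ iterations of CoSaMP [18], run with data $HM_t$ and matrix $HA_{D^c}$ and padded with zeros on $D$.

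### B. Learning the Decoder

> **Algorithm 2**
>
> *Parameters:* a group size $\alpha$ for which $d=\eta^3\alpha$ is an integer, a number of rounds $K$, and $\epsilon_j=(w+2^{-j}R)/\eta^2$.
>
> *Initialization:* Draw disjoint groups $I_0,\dots,I_K\subseteq\{1,\dots,N\}$ of size $\alpha$ uniformly at random. Give each coordinate a charge $q_i=0$. Set $D=\emptyset$ and $H\leftarrow\mathrm{Fit}(M_{I_0},\emptyset)$.
>
> **Step 1 (filter).** For $j=1,\dots,K$:
>
> a) For $t\in I_j$, compute $\tilde S_t=\mathrm{CS}(M_t)$ and $X_t=\mathrm{top}_p\big(\tilde S_t+A'H^2(M_t-A\tilde S_t)\big)$. Let $X$ have these columns.
>
> b) For each row, set $\bar S^i=\mathrm{top}_d(X^i)$ and $\tau_i=\|X^i-\bar S^i\|$.
>
> c) While $\sum_{i\notin D}\tau_i^2>20\alpha\epsilon_{j-1}^2$, add $\theta\tau_i^2$ to $q_i$ for all $i\notin D$, using the largest $\theta$ that keeps every charge at most 1, and set $D=\{i:q_i=1\}$.
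>
> d) Set $H\leftarrow\mathrm{Fit}(M_{I_j}-A\bar S,D)$.
>
> **Step 2 (regression).** Let $Y$ have columns $M_t-A\,\mathrm{CS}(M_t)$ for $t\le N$. Let $V$ be the rank-$r$ truncated SVD of $\Phi_DY$. Compute
> $$\hat U\in\arg\min_{\|U\|\le1}\|A_D^\dagger Y-UV\|_F^2,\qquad \Gamma=A_D^\dagger-\hat U\Phi_D .$$
>
> **Step 3 (decoding).** For any frame, set $\hat S_t=\mathrm{CS}(M_t)$ outside $D$, and $\hat S_t^D=\Gamma\big(M_t-A\,\mathrm{CS}(M_t)\big)$.

Charges are carried over between rounds. Every frame after time $N$ is decoded on arrival. The decoder can be relearned whenever the number of frames doubles.

## IV. Performance Guarantees

The main result says that the error outside $O(s)$ known coordinates decays geometrically to order $w$, while the error on those coordinates decays at the optimal statistical rate. Write $e_t=\hat S_t-S_t$.

**Theorem 4.1.** *There are constants $\eta,C_0,C$, depending only on $\psi$, with the following property. Assume the model of Section II and one of these conditions.*

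- *(a) Rough estimate: $\kappa_{k,A}(Q)\le\zeta$, a fixed basis matrix $\hat Q$ with $\|\hat Q\hat Q'-QQ'\|\le\zeta$ is given, and $\mathcal C=\mathcal C(\hat Q)$.*
- *(b) Large noise: $\kappa_{k,A}(Q)\le\zeta$, $\lambda\ge C_0(R+w)^2$, and $\mathcal C=\mathcal C(\hat Q)$, where $\hat Q$ holds the top $r$ left singular vectors of $M_{I_0}$.*
- *(c) Incoherence: $QQ'\in\mathcal C_{\rm inc}$ and $\mathcal C=\mathcal C_{\rm inc}$.*
- *(d) Denseness only: $\kappa_{k,A}(Q)\le\eta$ and $\mathcal C=\mathcal C_{\rm all}$.*

*Run Algorithm 2 with $\alpha\ge C_0(r+\log nN)$ and $(K+1)\alpha\le N$. Put $\bar w=w+2^{-K}R$. Then there is an event $\mathcal E$ of probability at least $1-(nN)^{-10}$ such that, for every $t>N$:*

1. *On $\mathcal E$, $|D|\le2|T_*|$. Moreover, $\big(\mathbf E\,1_{\mathcal E}\|e_t^{-D}\|^2\big)^{1/2}\le C\bar w$.*
2. *The full error satisfies*
$$\big(\mathbf E\,1_{\mathcal E}\|e_t\|^2\big)^{1/2}\le\Big(1+\sqrt{\frac\alpha N}\Big)R\sqrt{\frac rN}+C\bar w+C\min\Big\{\sqrt{R\bar w},\frac{R\bar w}{\sqrt\lambda}\Big\}.$$

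*Up to a further factor $1+\sqrt{\alpha/N}$, the same bounds hold with the squared error averaged over $t\le N$.*

In cases (a)–(c), the algorithm runs in polynomial time. The proof treats the convex programs as solved exactly. Objective errors of $\alpha\bar w^2$ in Algorithm 1 and $N\bar w^2$ in Step 2 change only the constants.

**Corollary 4.2.** *Take $K=\lceil2\log_2N\rceil$, and project $\hat S_t$ onto the ball of radius $NR$. Then $\mathbf E\|e_t\|^2\le C\mathcal R$, with $\mathcal R$ as in (1). If $w=0$, then $\mathbf E\|e_t\|^2\le(1+o(1))\,rR^2/N$ as $N/\alpha\to\infty$.*

The next result gives a time-invariant error bound for a changing subspace, which was the aim of [1].

**Corollary 4.3.** *Let $L_t=F_tg_t$ with $\|F_{t+1}-F_t\|_F\le\nu$, and let $w\le R$. Suppose that the range of each $F_t$ has $\kappa_{k,A}\le\zeta$, and that $\sigma_r(F_t)^2\ge C_1R^2$ for a large enough constant $C_1$. Put $N=\lceil(rR^2/\nu^2)^{1/3}\rceil$, and suppose $\nu$ is small enough that $(K+1)\alpha\le N$ in Corollary 4.2. Decode each frame using the preceding $N$ frames. Then, at all times $t>N$,*
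$$\mathbf E\|e_t\|^2\le C\big(w^2+(rR^2\nu)^{2/3}\big).$$

These bounds cannot be improved, even when the support is constant and known.

**Theorem 4.4.** *Fix $A$ as above and an $m\times r$ basis matrix $Q_0$ with $\kappa_{k,A}(Q_0)\le\zeta/2$. Consider the instances of the model with Gaussian $g_t$, supports in $\{1,\dots,s\}$, and $\|QQ'-Q_0Q_0'\|\le\zeta/4$. All of them satisfy condition (a) with $\hat Q=Q_0$. Over these instances, every estimator of $S_{N+1}$ from $M_1,\dots,M_{N+1}$ has worst-case mean squared error at least:*

1. *$c_s\,rR^2/(N+1)$, where $c_s=\dfrac{s^{3/2}}{(1+\sqrt s)(s+2\sqrt s+2)}$. Here $c_s\ge1/10$, and $c_s\to1$ as $s\to\infty$.*
2. *$c\,\big(w^2+\min\{Rw,R^2w^2/\lambda\}\big)$ if $w\le R$, for a constant $c>0$.*

*In the setting of Corollary 4.3, every causal estimator has worst-case mean squared error at least $c\,(w^2+(rR^2\nu)^{2/3})$ at each $t>N$.*

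We note three consequences.

*Number of measurements.* Let $A$ have independent $\mathcal N(0,1/m)$ entries and be independent of $Q$. Standard Gaussian estimates [22] give $\delta_k(A)\le\eta^2$ and $\kappa_{k,A}(Q)\le\zeta$ with high probability once
$$m\ge C\big(r+s\log(n/s)\big).$$
Restricted isometry of $(I-QQ')A$ requires this order even when $Q$ is known. Condition (c), which needs neither side information nor large noise, holds with high probability once $m\ge C(r+s\sqrt{r\log n}+s\log n)$.

*Robust PCA.* Let $A=I$ and $\max_i\|Q^i\|^2\le\mu r/n$. Then (c) holds if $s\le cn/(\mu r)$. This is the usual bound on outliers per column, with no bound on outliers per row.

*Moving supports.* If $T_*$ is empty, so is $D$, and the whole error is $O(w+2^{-K}R)$ after $(K+1)\alpha$ frames. The permitted row fraction $\eta^3/2$ does not depend on $r$ or on the condition number. Theorem 4.4 shows that geometric decay is impossible for constant supports.

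## V. Proofs

The proof of Theorem 4.1 rests on two main lemmas. Lemma 5.4 shows that each round of Step 1 halves the bound on $\|HF\|_F$, down to order $w$, while keeping $D$ small. Lemma 5.5 analyzes the regression.

Undersampling causes a further difficulty: $\|A\|$ can be large, so row-by-row bounds do not pass through $A$. Lemma 5.2 deals with this by showing that the noise left by the filter can substantially disturb only $k$ fixed rows.

Until $\eta$ is fixed, $C$ denotes constants that depend on $\psi$ but not on $\eta$.

### A. Results Used

**(F1)** [18] If $\delta_{4s}(\Psi)\le0.1$ and $x$ is $s$-sparse, then $6(s+1)$ iterations of CoSaMP on $\Psi x+v$ return an $s$-sparse vector within $20\|v\|$ of $x$. Also, for every $x$,
$$\|Ax\|\le\sqrt{1+\delta_k(A)}\,\big(\|x\|+\|x\|_1/\sqrt k\big).$$

**(F2)** [19, Theorem 4.6.1] Let $G$ have $\ell$ independent columns distributed as in assumption 3. With probability at least $1-2e^{-u^2}$, every unit vector $y$ satisfies $\big|\|G'y\|-\sqrt\ell\big|\le C(\sqrt r+u)$.

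**(F3)** (Talagrand's comparison inequality [19, Section 8.6].) Suppose $\mathbf Ee^{y'g}\le e^{\psi^2\|y\|^2/2}$ for all $y$. Let $f$ be a seminorm and $z$ a standard Gaussian vector. With probability at least $1-2e^{-u^2}$,
$$f(g)\le C\big(\mathbf Ef(z)+u\operatorname{Lip}(f)\big).$$
Since $\operatorname{Lip}(f)\le2\mathbf Ef(z)$, it follows that $\mathbf E\exp\big(f(g)^2/(C\,\mathbf Ef(z))^2\big)\le e$.

**(F4)** (Hypercontractivity [20].) Let $z,\tilde z$ be independent standard Gaussian vectors. The operator $\mathsf Pf(z)=\mathbf E_{\tilde z}f\big((z+\sqrt2\tilde z)/\sqrt3\big)$ is self-adjoint on $L^2$, and $\|\mathsf Pf\|_{L^2}\le\|f\|_{L^{4/3}}$.

### B. Properties of the Filter

**Lemma 5.1.** *Let $\mathcal C$ be admissible and $|D|\le k/2$.*

1. *Every feasible $H$ satisfies $\|H\|\le1$, $HA_D=0$ and $\delta_{k/2}(HA_{D^c})\le4\eta^2$.*
2. *$Q'\Phi_DQ\succeq I/2$, and $A_D^\dagger F=U_*\Phi_DF$ for some $U_*$ with $\|U_*\|\le1$.*
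3. *Some feasible $H_*$ satisfies $H_*F=0$.*

*Proof.* The first two claims of part 1 follow from $0\preceq H^2\preceq\Phi_D$. Let $x$ be a $k/2$-sparse unit vector that vanishes on $D$. Then $\Phi_DAx=A\tilde x$, where $\tilde x$ is $k$-sparse and agrees with $x$ outside $D$. Therefore
$$1-\eta^2\le(1-\eta^2)\|\tilde x\|^2\le\|\Phi_DAx\|^2\le1+\eta^2 .$$
Also $0\le x'A'\Pi Ax\le2\tilde x'A'\Theta A\tilde x\le3\eta^2$. Subtracting proves part 1.

Admissibility gives $\|A_D'Q\|\le\eta$. Hence $\|(I-\Phi_D)Q\|$ and $\|A_D^\dagger Q\|$ are at most $2\eta$. Part 2 follows with $U_*=A_D^\dagger Q(\Phi_DQ)^\dagger$.

For part 3, take $\Theta=QQ'$ and $\Pi=\Phi_DQ(Q'\Phi_DQ)^{-1}Q'\Phi_D$. This $\Pi$ is the projector onto the range of $\Phi_DQ$, and it is feasible by part 2. ∎

Define the norm $\phi(y)=\|\mathrm{top}_{2p}(y)\|$.

**Lemma 5.2.** *Let $J$ be any $m\times r$ matrix, and let $T_J$ index the $k$ rows of $A'J$ of largest norm. For a standard Gaussian vector $z$,*
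$$\mathbf E\,\phi\big((A'Jz)^{-T_J}\big)\le5\eta\|J\|_F .$$

*Proof.* Normalize $\|J\|_F=1$ and put $y=(A'Jz)^{-T_J}$. Since $\|A_{T_J}'J\|_F^2\le2$, each $y_i$ has variance at most $2/k$.

Form $h(z)$ from $\mathrm{top}_{2p}(y)$ by deleting the entries of magnitude at most $\eta/\sqrt{2p}$. Then $\phi(y)\le\|h\|+\eta$. By Chebyshev's inequality,
$$\mathbf P(h_i\ne0)\le\frac{4p}{k\eta^2}=\eta^4 .$$
Let $\bar h=\mathsf Ph$, taken coordinatewise, and let $a^2=\mathbf E\|h\|^2$. By (F4) and Hölder's inequality, $\|\bar h_i\|_{L^2}\le\eta\|h_i\|_{L^2}$. Hence $\mathbf E\|\bar h\|^2\le\eta^2a^2$. By Jensen's inequality, $\mathbf E\|\bar h\|_1^2\le\mathbf E\|h\|_1^2\le2pa^2$. Since $\sqrt{2p/k}\le\eta$, (F1) gives
$$\big(\mathbf E\|A\bar h\|^2\big)^{1/2}\le2.1\,\eta a .$$
The operator $\mathsf P$ is self-adjoint and multiplies linear functions by $1/\sqrt3$. Therefore
$$a^2=\mathbf E\langle Ah,Jz\rangle=\sqrt3\,\mathbf E\langle A\bar h,Jz\rangle\le4\eta a .$$
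Thus $a\le4\eta$, which proves the lemma. ∎

### C. The Good Event

Let $S$, $G$ and $W$ have columns $S_t$, $g_t$ and $W_t$ for $t\le N$. Let $\mathcal E$ be the event that the following statements hold. In (E1), $I$ is any group or the whole set $\{1,\dots,N\}$. In (E2)–(E4), $I$ is any group.

- **(E1)** $\|S_I\|_F^2\le2|I|R^2$ and $\|W_I\|_F^2\le2|I|w^2$. All $r$ singular values of $G_I$ are within $\sqrt\alpha/4$ of $\sqrt{|I|}$. In particular, their squares lie in $[|I|/2,\,2|I|]$.
- **(E2)** Every row of $S_I$ outside $T_*$ is $d$-sparse.
- **(E3)** $\|G_\Omega\|\le C\eta\sqrt\alpha$ for every $\Omega\subseteq I$ with $|\Omega|\le2d$.
- **(E4)** For every $i$, the tail $v_i=S_I^i-\mathrm{top}_d(S_I^i)$ satisfies $\|v_iG_I'\|\le\eta\sqrt\alpha\|v_i\|$.
- **(E5)** For each $j\ge1$, let $H$ be the filter at the start of round $j$, and put $J=H^2F$. Then
$$\sum_{t\in I_j}\phi\big((A'Jg_t)^{-T_J}\big)^2\le C\eta^2\alpha\|J\|_F^2 .$$

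**Lemma 5.3.** *If $C_0$ is large enough in terms of $\eta$ and $\psi$, then $\mathbf P(\mathcal E)\ge1-(nN)^{-10}$.*

*Proof.* (E1) follows from (2), Markov's inequality and (F2). For (E2), condition on $S$. By Hoeffding's inequality for sampling without replacement, a given row fails with probability at most $e^{-\eta^6\alpha/2}$.

Now condition on the signal and the groups. For (E3), apply (F2) to every $\Omega$ of size $2d$, with
$$u^2=2d\log(e\alpha/2d)+\eta^2\alpha\le C\eta^2\alpha ,$$
and use $r\le\eta^2\alpha$.

For (E4), each nonzero $v_i$ is fixed, so $G_Iv_i'/\|v_i\|$ satisfies the hypothesis of (F3). Apply (F3) to the Euclidean norm, with $u$ a small multiple of $\eta\sqrt\alpha$.

For (E5), condition also on the pairs $(g_t,W_t)$ in $I_0,\dots,I_{j-1}$. This fixes $J$, including in case (b), and it does not change the law of the $g_t$ in $I_j$. Lemma 5.2, (F3) and Markov's inequality give failure probability at most $e^{-\alpha}$.

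The total failure probability is at most $CnNe^{-c\alpha}$, where $c>0$ depends only on $\eta$ and $\psi$. ∎

### D. One Round of Step 1

We maintain the invariant
$$\sum_{i\notin T_*}q_i\le\sum_{i\in T_*}q_i . \tag{3}$$
It implies $|D|\le\sum_iq_i\le2|T_*|\le k/2$.

**Lemma 5.4.** *Let $\eta$ be small enough in terms of $\psi$. Suppose that $\mathcal E$ holds and $\mathcal C$ is admissible. If round $j$ starts with (3) and $\|HF\|_F\le\epsilon_{j-1}$, then it ends with (3) and $\|HF\|_F\le\epsilon_j$.*

*Proof.* Restrict $M,S,G,W$ to $I_j$. Write $\epsilon=\epsilon_{j-1}$, so that $w\le\eta^2\epsilon$. Let $(D,H)$ and $(D_+,H_+)$ be the states before and after the round. Put $J=H^2F$.

*1) Column estimates.* Let $u_t=\|HL_t\|+\|W_t\|$. By (E1), $\sum_tu_t^2\le2.05\,\alpha\epsilon^2$. By Lemma 5.1 and (F1), the error $\tilde e_t=\tilde S_t-S_t^{-D}$ satisfies
$$\|\tilde e_t\|\le20u_t . \tag{4}$$
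The vector thresholded in Step 1a is $z_t=S_t^{-D}+\xi_t$, where
$$\xi_t=A'Jg_t+A'H^2W_t+(I-A'H^2A)\tilde e_t .$$
All three terms vanish on $D$. Since $2p+2s\le k/2$, Lemma 5.1 bounds the $\phi$-norm of the last term by $4\eta^2\|\tilde e_t\|$. Hence
$$\phi(\xi_t)\le2u_t,\qquad \phi(\xi_t^{-T_J})\le\phi\big((A'Jg_t)^{-T_J}\big)+2\|W_t\|+80\eta^2u_t .$$

Let $T$ be the support of $S_t^{-D}$, and let $\hat T$ be the $p$ retained indices. The difference $X_t-S_t^{-D}$ equals the restriction of $\xi_t$ to $T\cup\hat T$ minus the restriction of $z_t$ to $T\setminus\hat T$.

The second vector has at most $s$ entries. In magnitude, each is at most every entry of $\xi_t$ on $\hat T\setminus T$, and this set has at least $p-s\ge s/\eta^2$ elements. So the second vector has norm at most $\eta\phi(\xi_t)$. Summing squares over $t$ and using (E5) gives
$$\|X-S^{-D}\|_F^2\le10\alpha\epsilon^2,\qquad \|(X-S^{-D})^{-T_J}\|_F\le C\eta\sqrt\alpha\,\epsilon . \tag{5}$$

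*2) Charges.* The row $\bar S^i$ is a best $d$-sparse approximation of $X^i$. By (E2),
$$\tau_i\le\|X^i-S^i\|\qquad\text{for }i\notin T_*\cup D. \tag{6}$$
By (5), these rows contribute at most $10\alpha\epsilon^2$ to $\sum\tau_i^2$. Whenever the loop in Step 1c runs, the persistent rows therefore receive at least half of the added charge. This preserves (3). Each pass enlarges $D$, so the loop ends.

Put $E=(S-\bar S)^{-D_+}$ and $T_0=T_J\cup T_*$. The columns of $E$ are $(p+s)$-sparse. The stopping rule, (5) and (6) give
$$\|E\|_F\le8\sqrt\alpha\,\epsilon,\qquad\|E^{-T_0}\|_F\le C\eta\sqrt\alpha\,\epsilon . \tag{7}$$

*3) Correlation of the error with the noise.* For $i\notin D_+$, write
$$E^i=v_i+\big(\mathrm{top}_d(S^i)-\bar S^i\big),$$
with $v_i$ as in (E4). Since $\bar S^i$ is $d$-sparse, $\|v_i\|\le\|E^i\|$. The term in parentheses is thus a $2d$-sparse row of norm at most $2\|E^i\|$. By (E4) and (E3),
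$$\|E^iG'\|\le C\eta\sqrt\alpha\,\|E^i\| .$$
We use this bound on $T_0$, where $|T_0|\le2k$ gives $\|A_{T_0}\|\le2$. Outside $T_0$, we use column sparsity and (7). The result is
$$\|AEG'\|_F\le2\|E^{T_0}G'\|_F+\|AE^{-T_0}\|_F\|G\|\le C\eta\alpha\epsilon . \tag{8}$$

*4) The new filter.* Let $H_*$ be given by Lemma 5.1 for $D_+$. Both $H_+$ and $H_*$ annihilate $A_{D_+}$. Optimality of $H_+$ therefore yields
$$\|H_+(FG+AE)\|_F\le\|H_*AE\|_F+2\|W\|_F .$$
Both $\|H_+AE\|_F^2$ and $\|H_*AE\|_F^2$ are within $4\eta^2\|E\|_F^2$ of $\|E\|_F^2$. Also $\|W\|_F\le\sqrt{2\alpha}\,\eta^2\epsilon$. Squaring and using (7), we obtain
$$\|H_+FG\|_F^2\le2\big|\langle H_+F,H_+AEG'\rangle\big|+C\eta^2\alpha\epsilon^2 .$$
By (E1) and (8), the number $x=\|H_+F\|_F$ satisfies $x^2/2\le C\eta\epsilon x+C\eta^2\epsilon^2$. Hence $x\le C\eta\epsilon$. Fix $\eta$ so that this is at most $\epsilon/2$. Since $\epsilon/2\le\epsilon_j$, the lemma follows. ∎

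From here on, constants may depend on the fixed $\eta$.

### E. The Regression Step

**Lemma 5.5.** *Suppose that $\mathcal E$ holds, $\mathcal C$ is admissible, $|D|\le k/2$ and $\|HF\|_F\le\epsilon_K$. Then*
$$\|\Gamma F\|_F\le\Big(1+\sqrt{\frac\alpha N}\Big)\frac{\|SG'\|_F}N+C\bar w+C\min\Big\{\sqrt{R\bar w},\frac{R\bar w}{\sqrt\lambda}\Big\}.$$

*Proof.* All data matrices now have $N$ columns. Inequality (4) holds for every frame. Together with (E1), it gives
$$Y=A_DS^D+FG+E_1,\qquad\|E_1\|_F\le\xi:=C\sqrt N\,\bar w .$$
Let $V_0=\Phi_DFG$, and let $P$ be the projector onto the row space of $G$. The matrix $V$ is a best rank-$r$ approximation of $V_0+\Phi_DE_1$, and it is obtained by multiplying that matrix on the left by a projector. Therefore
$$\|V-V_0\|_F\le2\xi,\qquad\|V(I-P)\|_F\le\xi .$$
By Lemma 5.1, $A_D^\dagger Y=S^D+U_*V+E_2$ with $\|E_2\|_F\le4\xi$.

Put $\Delta=\hat U-U_*$, so that $\|\Delta\|\le2$. Since $U_*$ is feasible in Step 2, first-order optimality gives
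$$\|\Delta V\|_F^2\le\langle S^D+E_2,\Delta V\rangle\le\big(\|SP\|_F+4\xi\big)\|\Delta V\|_F+\|S\|_F\|\Delta V(I-P)\|_F . \tag{9}$$
The last factor is at most $2\xi$. When $\lambda>0$, we claim that it is also at most $4\xi\|\Delta V\|_F/\sqrt{\lambda N}$.

The claim is immediate if $4\xi\ge\sqrt{\lambda N}$. Otherwise, Lemma 5.1 and (E1) give $\sigma_r(V_0)\ge\sqrt{\lambda N}/2$. Then $\sigma_r(V)=\sigma_r(\Phi_DY)\ge\sqrt{\lambda N}/4$, and the claim follows from
$$\Delta V(I-P)=(\Delta V)\,V^\dagger\,V(I-P).$$

Substituting each of the two bounds into (9) gives
$$\|\Delta V\|_F\le\|SP\|_F+4\xi+\min\Big\{\sqrt{2\xi\|S\|_F},\ \frac{4\xi\|S\|_F}{\sqrt{\lambda N}}\Big\}.$$
Finally, $\Gamma FG=-\Delta V_0$, so $\|\Gamma F\|_F\le(\|\Delta V\|_F+4\xi)/\sigma_r(G)$. We also have $\|SP\|_F\le\|SG'\|_F/\sigma_r(G)$. By (E1), $\|S\|_F\le\sqrt{2N}R$ and $N/\sigma_r(G)^2\le1+\sqrt{\alpha/N}$. Combining these bounds proves the lemma. ∎

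### F. Proofs of the Upper Bounds

*Proof of Theorem 4.1.* We work on $\mathcal E$. In cases (a), (c) and (d), the set $\mathcal C$ is admissible by Section II-C. In case (b), restrict all matrices to $I_0$. Then
$$\|(I-\hat Q\hat Q')FG\|\le\sigma_{r+1}(M)+\|AS+W\|\le2\|AS+W\|_F .$$
Dividing by $\sigma_r(FG)\ge\sqrt{\lambda\alpha/2}$ gives $\|\hat Q\hat Q'-QQ'\|\le5(R+w)/\sqrt\lambda\le\zeta$. So $\mathcal C$ is admissible in this case too.

For the initial filter, comparison with $H_*$ gives $\|HFG\|_F\le2\|AS+W\|_F$ on $I_0$. Hence $\|HF\|_F\le5(R+w)\le\epsilon_0$. By induction with Lemma 5.4, Step 1 ends with $|D|\le2|T_*|$ and $\|HF\|_F\le\epsilon_K=\bar w/\eta^2$.

For any frame, (4) gives
$$\|e_t^{-D}\|\le20\big(\|HFg_t\|+\|W_t\|\big).$$
Since $\Gamma A_D=I$, we have $e_t^D=\Gamma(Fg_t+W_t-Ae_t^{-D})$. Using $\|\Gamma\|\le3$,
$$\|e_t\|\le\|\Gamma Fg_t\|+C\big(\|HFg_t\|+\|W_t\|\big).$$

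Let $t>N$. Condition on the signal, the groups and the first $N$ pairs $(g_u,W_u)$. This determines $\mathcal E$, $H$ and $\Gamma$, and $g_t$ remains isotropic. So the conditional mean squares of $\|HFg_t\|$ and $\|\Gamma Fg_t\|$ are $\|HF\|_F^2$ and $\|\Gamma F\|_F^2$. Part 1 follows.

By assumption 3,
$$\mathbf E\|SG'\|_F^2=r\sum_{u\le N}\mathbf E\|S_u\|^2\le rNR^2 .$$
Lemma 5.5 and Minkowski's inequality now give part 2. For the average over $t\le N$, use (E1) and $\|JG\|_F\le\|J\|_F\|G\|$ with $J=HF$ and $J=\Gamma F$. ∎

*Proof of Corollary 4.2.* The projection does not increase the error when $\|S_t\|\le NR$. The event that this inequality or $\mathcal E$ fails has probability at most $2N^{-10}$. By (2) and the Cauchy–Schwarz inequality, that event contributes $O(R^2/N^3)$ to the risk.

If $w\ge R/N^2$, then $\bar w\le2w$. Otherwise, the last two terms in part 2 of Theorem 4.1 are $O(R/N)$. Both claims follow. ∎

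*Proof of Corollary 4.3.* Fix $t$ and take $F=F_t$. For $t-N\le u\le t$, absorb $(F_u-F_t)g_u$ into $W_u$. Assumption 3 is preserved. By (F3) and the Cauchy–Schwarz inequality, (2) holds on this window with $w$ replaced by $C(w+N\nu)$.

Now $N^2\nu^2\le CrR^2/N\le CR^2$, so condition (b) holds if $C_1$ is large enough. Since $\lambda\ge R^2$, Corollary 4.2 bounds the risk by $C(rR^2/N+w^2+N^2\nu^2)$. Substituting the value of $N$ finishes the proof. ∎

### G. Proof of Theorem 4.4

*Part 1.* Let $T=\{1,\dots,s\}$ and $W_t=0$. Draw the vectors $x_t=S_t^T$ independently from the density proportional to $(1-\|x\|^2/R^2)_+^q$, where $q=1+\sqrt s$. The variable $b=\|x\|^2/R^2$ has law $\mathrm{Beta}(s/2,q+1)$. The Fisher information for location is therefore $\iota I$, with
$$\iota=\frac{4q^2}{sR^2}\,\mathbf E\frac b{(1-b)^2}=\frac{q(s+2q)}{(q-1)R^2}=\frac s{c_sR^2}.$$

Let $F=\ell Q_0+A_TZ$. The $s\times r$ matrix $Z$ has independent entries with density $a^{-1}\cos^2(\pi x/2a)$ on $[-a,a]$. This prior has Fisher information $\iota_0I$, where $\iota_0=\pi^2/a^2$. For each $a$, all these instances belong to the class once $\ell$ is large enough.

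Reveal $G=[g_1\cdots g_{N+1}]$ to the estimator. The data then reduce to the vectors $x_t+Zg_t$, and estimating $S_{N+1}$ is equivalent to estimating $Zg_{N+1}$.

The van Trees inequality [21] bounds the Bayes risk for a linear functional $v'\theta$ from below by $v'(\mathcal I+\mathcal I_0)^{-1}v$. Here $\mathcal I$ and $\mathcal I_0$ are the information matrices of the data and the prior. In our case $\mathcal I+\mathcal I_0$ has one diagonal block $\iota GG'+\iota_0I$ for each row of $Z$. The Bayes risk is thus at least
$$s\,\mathbf E\,g_{N+1}'(\iota GG'+\iota_0I)^{-1}g_{N+1}=\frac s{N+1}\,\mathbf E\sum_{i=1}^r\frac{\sigma_i(G)^2}{\iota\,\sigma_i(G)^2+\iota_0}, \tag{10}$$
where the equality uses exchangeability of the columns. We have $N\ge r$, as everywhere in Section IV, so $G$ has rank $r$ almost surely. Letting $a\to\infty$ gives $c_s\,rR^2/(N+1)$.

*Part 2.* Let $v$ be the first coordinate vector of $\mathbb R^n$. The two choices $S_t=\pm(w/2)v$, with $W_t=-AS_t$, give identical data. This proves a lower bound of $w^2/4$.

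For the other term, assume $w>0$ and let $u$ be the first column of $Q_0$. Put
$$\ell^2=\max\{4\lambda,\,3Rw/\zeta\},\qquad\sigma=\frac w{2\ell}\le\frac12,\qquad\rho=\sqrt{1-\sigma^2}.$$
In the first instance, take $F=\ell Q_0$, $W_t=0$ and $S_t=(R/2)\gamma_tv$, with independent standard Gaussian $\gamma_t$.

Let $h_t$ be the first coordinate of $g_t$. The rotated variables $\tilde\gamma_t=\rho\gamma_t+\sigma h_t$ and $\tilde h_t=\rho h_t-\sigma\gamma_t$ are again independent standard Gaussians. They satisfy
$$\tfrac R2\gamma_tAv+\ell h_tu=\tfrac R2\rho\tilde\gamma_tAv+\tilde h_t\big(\ell\rho u-\tfrac R2\sigma Av\big)+\tfrac w2\tilde\gamma_tu .$$
The right side describes a second instance with the same measurements. Its signal is $\tilde S_t=(R/2)\rho\tilde\gamma_tv$, its unstructured term is $(w/2)\tilde\gamma_tu$, and its matrix $\tilde F$ is $F$ with the first column replaced by the vector in parentheses.

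Both instances satisfy (2), because $\mathbf Ee^{\gamma_t^2/4}=\sqrt2$. Since $R\sigma/2\le\zeta\ell/12$, we have $\sigma_r(\tilde F)\ge\ell/2\ge\sqrt\lambda$, and the projector onto the range of $\tilde F$ is within $\zeta/4$ of $Q_0Q_0'$. So both instances belong to the class. On one of them, any estimator has risk at least
$$\frac14\,\mathbf E\|S_t-\tilde S_t\|^2=\frac{R^2w^2}{64\ell^2}\ge c\min\Big\{Rw,\frac{R^2w^2}\lambda\Big\}.$$

*Drift.* Fix $t>N$. Repeat part 1 with
$$F_u=\ell Q_0+\omega_uA_TZ,\qquad\omega_u=\big(1-|t-u|/N\big)_+,\qquad a=\frac R{2\sqrt{sN}} .$$
Then $\|F_{u+1}-F_u\|_F\le R\sqrt r/N^{3/2}\le\nu$. Only the last $N+1$ frames can carry information about $Z$. Since $\omega_u\le1=\omega_t$, the lower bound (10) remains valid with $G$ formed from those frames.

Here $\iota_0\le4\pi^2N\iota$. By (F2), $\sigma_r(G)^2\ge N/2$ with probability at least $1/2$. The risk is therefore at least $c\,rR^2/N$, which has order $(rR^2\nu)^{2/3}$. The term $w^2$ follows as in part 2. ∎
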